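# Ensemble Size in Agnostic Interactive Imitation Learning: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

When the expert lies outside the policy class, no-regret imitation learners such as MFTPL-P roll out an ensemble of $E$ base policies. We determine how large $E$ must be. Consider horizon $H$, $A$ actions and coverage parameter $\sigma$, and let $L=\ln(1/\sigma)$. Up to absolute constants, the best per-round regret that mixtures of $E$ policies can guarantee with unlimited data is

$$\min\Big\{1,\ \sqrt{L/E},\ \sqrt{H\min\{H,A,L\}}\,/\,E\Big\}.$$

MFTPL-P attains this value, with no dependence on the number of states. The lower bound holds even for a learner that knows the environment and chooses its members and their weights freely. Two natural remedies also fail. With two actions, no fixed rule for combining the members' votes does better. Varying the weights within an episode does not help until $E=\Omega(H)$.

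## 1 Introduction

In imitation learning, an agent learns to act from an expert's choices. Its own errors lead it to states that the expert's trajectories do not contain. Interactive methods therefore ask the expert to annotate the states that the agent itself reaches. Ross et al. (2011) reduced this process to online learning, with each round's loss measured on the states visited by that round's policy.

In the agnostic setting, the reduction has a complication: the environment can recognize the current policy from its actions and steer it to states where it errs. As a result, a learner that rolls out one base policy per round can suffer linear regret (Li and Zhang, 2022). The algorithms MFTPL-P and Bootstrap-DAgger of Li and Zhang (2024) instead train $E$ base policies and consult a random one at every step.

The size $E$ is both the number of policies trained per round and the number stored at deployment, yet little is known about it. The existing analysis adds roughly $\sqrt{A\ln(NS)/E}$ to the per-round regret, for $N$ rounds and $S$ states. The only lower bound we know of says that $E=1$ fails. This leads to our question: *how much regret is unavoidable with an ensemble of a given size?*

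We give three answers.

- **An upper bound.** Sampling $E$ members adds $O(\Gamma)$ to the per-round regret, where $\Gamma$ is the quantity in the abstract. With two actions, per-round regret $\alpha$ thus needs only $O(\min\{L/\alpha^2,\sqrt H/\alpha\})$ members.
- **A matching lower bound.** For all $E,H,A$ and $\sigma\le1/3$, there is one instance on which every sequence of $E$-member mixtures has regret $\Omega(N\Gamma)$. The gap also appears in the true cost: every such mixture costs $\Omega(H\Gamma)$ more than the uniform mixture of the whole class.
- **Lower bounds for richer ensembles.** We treat arbitrary randomized voting rules, and weights that change from step to step.

## 2 Related Work

**Imitation Learning with Mixed Policies.** The closest works are Li and Zhang (2022, 2024). They introduced the mixed policy class and approximate a mixture by sampling, uniformly over all states. Li and Zhang (2025) use full mixtures in the realizable setting, where the expert itself is a single policy with no regret. Forward training (Ross and Bagnell, 2010) learns a separate policy for each of the $H$ steps.

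**Smoothed Online Learning.** MFTPL-P builds on Haghtalab et al. (2022) and Block et al. (2022). Voitovych et al. (2026) recently gave an oracle-efficient agnostic learner that needs no knowledge of the base measure. In that model, a round's data distribution cannot react to the hypothesis drawn in that round, so the question of ensemble size does not arise.

**Adaptive Data Analysis.** We view the ensemble as a data set and the environment as an analyst who queries it adaptively (Dwork et al., 2015). Once this view is taken, two terms of our upper bound follow from known results:

- The term $\sqrt{L/E}$ follows from the information bound of Russo and Zou (2016).
- The term $\sqrt{HA}/E$ follows from the subsampling theorem of Blanc (2023). We include a short proof by the leave-one-out method of Feldman and Steinke (2018) and Blanc.

The term $\sqrt{HL}/E$ needs a different argument, which uses coverage of all mixtures.

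Our lower bounds start from the correlation attack of Dwork et al. (2015) and Blum and Hardt (2015). Fingerprinting attacks (Hardt and Ullman, 2014; Steinke and Ullman, 2015) force a large error on some real-valued answer. We need a sharp bound on a small signed bias, from one action per query. We also need the attacker's entire memory to satisfy the coverage assumption.

## 3 Preliminaries

**Basic notation.** We write $[n]=\{1,\dots,n\}$, $I(\cdot)$ for indicators, and $\Delta(\mathcal X)$ for the distributions on $\mathcal X$. The symbols $O,\Omega,\Theta$ hide only absolute constants, while $\tilde O$ also hides logarithmic factors.

**MDP and policies.** The environment is a finite layered MDP with horizon $H\ge2$, an action set $\mathcal A$ of size $A\ge2$, and costs in $[0,1]$. A policy $\pi$ has expected total cost $J(\pi)$. The law of its state at a uniformly random step is $d_\pi$. The expert $\pi^{\exp}$ is deterministic. An instance is *$\mu$-recoverable* if deviating from the expert for one step, at any state, raises the expert's cost-to-go by at most $\mu$.

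The base class $\mathcal B$ consists of $B$ deterministic policies. For $w\in\Delta(\mathcal B)$, the mixed policy $\pi_w$ follows a fresh draw from $w$ at each step. These policies form the class $\Pi_{\mathcal B}$. We write $\bar\pi$ for the one with uniform weights.

**Online imitation learning.** Let
$$F_\pi(\pi')=\Pr_{s\sim d_\pi,\ a\sim\pi'(\cdot\mid s)}\big[a\ne\pi^{\exp}(s)\big].$$
For a sequence $\pi_1,\dots,\pi_N$, put $F_n=F_{\pi_n}$ and
$$\mathrm{Reg}(N)=\sum_{n=1}^NF_n(\pi_n)-\min_{h\in\mathcal B}\sum_{n=1}^NF_n(h).$$

**Theorem 1** (Ross et al., 2011). *In a $\mu$-recoverable instance,*
$$\frac1N\sum_nJ(\pi_n)-J(\pi^{\exp})\le\mu H\Big(\min_{h\in\mathcal B}\frac1N\sum_nF_n(h)+\frac{\mathrm{Reg}(N)}N\Big).$$

**Coverage.** We use the smoothness condition of Li and Zhang (2024). Samples from $d_0$ are needed only to run MFTPL-P.

**Assumption 1.** There are a distribution $d_0$ and a number $\sigma\in(0,1/3]$ such that $d_\pi(s)\le d_0(s)/\sigma$ for all states $s$ and all $\pi\in\Pi_{\mathcal B}$.

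Every instance satisfies this with $\sigma=\min\{1/S,1/3\}$. Define $L=\ln(1/\sigma)$ and
$$\Gamma=\min\Big\{1,\sqrt{\frac LE},\frac{\sqrt{H\min\{H,A,L\}}}E\Big\},\qquad E^*(\alpha)=\min\Big\{\frac L{\alpha^2},\frac{\sqrt{H\min\{H,A,L\}}}\alpha\Big\}.$$
Note that $\Gamma\ge1/E$. For $\alpha<1$, we have $\Gamma\le\alpha$ exactly when $E\ge E^*(\alpha)$.

**Definition 1** (Ensembles).

- An *$E$-mixture* is a policy $\pi_w$ with $w$ supported on at most $E$ base policies.
- An *$E$-vote* is a policy $\pi(\cdot\mid s)=f(h^1(s),\dots,h^E(s))$, for any $h^1,\dots,h^E\in\mathcal B$ and any $f:\mathcal A^E\to\Delta(\mathcal A)$.
- An *$E$-schedule* follows $\pi_{w_t}$ at step $t$, where $w_1,\dots,w_H$ are supported on a common set of at most $E$ base policies.

Every $E$-mixture is both an $E$-vote and an $E$-schedule.

## 4 Sampled Ensembles: Algorithm and Analysis for Every Ensemble Size

We analyze the following template.

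> **Algorithm 1** (Sampled ensembles). For $n=1,\dots,N$:
> 1. Choose $u_n\in\Delta(\mathcal B)$ based on the earlier rounds.
> 2. Draw $E$ members independently from $u_n$. Let $\pi_n$ be their uniform mixture.
> 3. Draw $K$ independent states from $d_{\pi_n}$ and query the expert on them. Let $g_n[h]$ be the fraction of these states on which $h$ errs.

The distribution $u_n$ may be implicit. MFTPL-P draws a member by adding $\mathrm{Poi}(\lambda)$ examples from $d_0\otimes\mathrm{Unif}(\mathcal A)$ to the data and calling an empirical risk minimization oracle. Bootstrap-DAgger calls the oracle on a bootstrap resample. Define the *ideal regret*
$$\widehat{\mathrm{Reg}}(N)=\sum_n\langle g_n,u_n\rangle-\min_{h\in\mathcal B}\sum_ng_n[h].$$

**The challenge.** At any fixed state, $\pi_n$ is an unbiased estimate of $\pi_{u_n}$. However, the states that $\pi_n$ visits depend on its members. Earlier analyses handle this by making the estimate accurate at every state. We instead bound what one episode can reveal about the members.

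**Lemma 2.** *Under Assumption 1, let $\pi$ be the uniform mixture of $E$ independent draws from any $u\in\Delta(\mathcal B)$. Then*
$$\big|\mathbb E[F_\pi(\pi)-F_\pi(\pi_u)]\big|\le6\Gamma.$$

**Theorem 3.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}(N)\le\widehat{\mathrm{Reg}}(N)+6N\Gamma+\sqrt{2N\ln(2/\delta)}+\sqrt{2N\ln(2B/\delta)/K}.$$

Exponential weights guarantees $\widehat{\mathrm{Reg}}(N)\le\sqrt{(N/2)\ln B}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Its per-round regret is therefore at most $6\Gamma+o(1)$. MFTPL-P gives an oracle-efficient counterpart.

**Corollary 4.** *Let $\alpha\in(0,1)$. With $E=O(E^*(\alpha))$ members, MFTPL-P achieves $\mathrm{Reg}(N)\le\alpha N$ with high probability. It uses $N=\tilde O(\sqrt{A\ln B/\sigma}/\alpha^2)$ rounds, $\tilde O(\sqrt{A/\sigma}\,\ln B/\alpha^2)$ annotations, and $NE$ oracle calls.*

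The annotation count is that of Li and Zhang (2024). Taking $\alpha=\epsilon/(\mu H)$ makes the regret term in Theorem 1 at most $\epsilon$. Appendix A contains the proofs. Table 1 compares these sizes with the lower bounds of the next section.

**Table 1.** Ensemble size for per-round regret $\alpha$, up to absolute constants, for $\alpha$ below an absolute constant.

| Ensemble | Sufficient | Necessary |
|---|---|---|
| Mixtures (Li and Zhang, 2022, 2024) | $A\ln(NS)/\alpha^2$ | more than one |
| Mixtures (this work) | $E^*(\alpha)$ | $E^*(\alpha)$ |
| Votes (this work) | $E^*(\alpha)$ | $\min\{L/\alpha^2,\sqrt H/\alpha\}$ |
| Schedules (this work) | $\min\{H,E^*(\alpha)\}$ | $\min\{H,E^*(\alpha)\}$ |

## 5 Lower Bounds

We consider three ways to improve on Algorithm 1. **Q1:** Can the members and weights be chosen better? **Q2:** Can the members' proposals be combined better? **Q3:** Does it help to use different members at different steps?

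Call an instance *admissible* if it has horizon $H$, $A$ actions and $O(E^3)$ base policies, is $1$-recoverable, and satisfies Assumption 1 with the given $\sigma$. The theorems below hold for all $E\ge1$, $H,A\ge2$ and $\sigma\le1/3$. They apply to every $N$ and every sequence of ensembles, so neither data nor computation can evade them. Appendix B contains the proofs.

### 5.1 Choosing the Members and Weights

**Theorem 5.** *There is an admissible instance on which every sequence of $E$-mixtures has $\mathrm{Reg}(N)=\Omega(N\Gamma)$. Moreover, every $E$-mixture $\pi$ has $J(\pi)-J(\bar\pi)=\Omega(H\Gamma)$.*

At the start of each episode, the MDP hashes the base policies into $m\approx\min\{L,E\}$ buckets with random signs. Any small ensemble is unbalanced in these buckets. The MDP estimates the imbalances with $m$ counters and then presents states that exploit them.

Ordinary counters would reveal too much about the policy to satisfy Assumption 1. We use cyclic counters with uniformly random starting points, as in dithered quantization. Their positions are uniform under every mixed policy. Only a flag recording a wrap-around depends on the policy, so each counter costs a factor of $3$ in coverage, however large its range.

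### 5.2 Changing the Voting Rule

**Theorem 6.** *There is an admissible instance on which every sequence of $E$-votes has*
$$\mathrm{Reg}(N)=\Omega\Big(N\min\big\{1,\sqrt{L/E},\sqrt H/E\big\}\Big).$$

This covers plurality vote, which is the discrete form of bagging. It also covers noisy votes and rules that hold out some members to check the others. With two actions, consulting a uniformly random member is therefore optimal among all voting rules. In general, it is within a factor $O(\sqrt{\min\{A,L\}})$ of optimal.

A nonlinear rule could recognize and correct the states used in Theorem 5. Our MDP therefore runs stochastic gradient ascent on the rule's bias. The bias is a multilinear function, and every Taylor term of the update has nonnegative expectation. The gradient cannot become small, since that would let the rule estimate a hidden parameter better than $E$ samples allow.

### 5.3 Varying the Weights Within an Episode

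**Theorem 7.** *If $E\le H/576$, there is an admissible instance on which both conclusions of Theorem 5 hold for $E$-schedules.*

A restriction of this kind is necessary. With $E=H$, Algorithm 1 can use its $t$-th member at step $t$. That member is independent of the current state, so the bias in Lemma 2 is zero. Theorem 3 then holds without the term $6N\Gamma$. Together with exponential weights, this gives the last row of Table 1.

## 6 Conclusion

We have determined the worst-case regret of $E$-member mixtures up to absolute constants, jointly in ensemble size, horizon, number of actions and coverage. The independent sampling used by MFTPL-P attains it.

Three questions remain open. For voting rules with many actions, our bounds can differ by a factor of $\sqrt{\min\{A,L\}}$. Our lower bounds do not cover rules that remember earlier votes. Finally, our hard instances have very large state spaces and are far from realizable, so instance-dependent bounds may better explain why small ensembles work in practice.

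---

## A Proofs for Section 4

### A.1 Proof of Lemma 2

Let $h^1,\dots,h^E$ be the members. To generate $s\sim d_\pi$, draw $t\sim\mathrm{Unif}([H])$ and independent indices $e_1,\dots,e_{t-1}\sim\mathrm{Unif}([E])$. Follow $h^{e_i}$ at step $i$, and set $s=s_t$. Define
$$\phi(h,s)=I(h(s)\ne\pi^{\exp}(s))-\Pr_{h'\sim u}[h'(s)\ne\pi^{\exp}(s)].$$
The quantity to bound is $\mathrm{Bias}=\frac1E\sum_e\mathbb E\,\phi(h^e,s)$.

**Stage 1: only consulted members contribute.** Let $U=\{e_1,\dots,e_{t-1}\}$, so that $|U|\le n:=\min\{H,E\}$. Given $t$ and the indices, a member outside $U$ is independent of $s$. Hence
$$E\cdot\mathrm{Bias}=\mathbb EX,\qquad X=\sum_{e\in U}\phi(h^e,s).$$
In particular, $|\mathrm{Bias}|\le\min\{1,H/E\}$.

**Stage 2: coverage.** Fix $\nu\in\mathbb R$. For each state $x$, define the tilted distribution
$$u_x(h)=u(h)\,e^{\nu\phi(h,x)-\Lambda_x}.$$
By Hoeffding's lemma, the normalizer satisfies $\Lambda_x\le\nu^2/8$.

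Repeat the experiment with members drawn from $u_x$. Every resulting ensemble belongs to $\Pi_{\mathcal B}$, so it reaches $s=x$ with probability at most $d_0(x)/\sigma$. Only the members in $U$ affect $s$, so only they enter the change of measure:
$$\frac{d_0(x)}\sigma\ \ge\ \Pr_{u_x}[s=x]\ =\ \mathbb E_u\big[I(s=x)\,e^{\nu X-|U|\Lambda_x}\big]\ \ge\ e^{-n\nu^2/8}\,\mathbb E_u\big[I(s=x)\,e^{\nu X}\big].$$
Summing over $x$ and applying Jensen's inequality gives $\nu\,\mathbb EX\le L+n\nu^2/8$. Taking $\nu=\pm\sqrt{8L/n}$ yields
$$|\mathrm{Bias}|\le\frac{\sqrt{nL/2}}E\le\min\Big\{\sqrt{\frac LE},\frac{\sqrt{HL}}E\Big\}.$$

**Stage 3: few actions.** We show that $|\mathrm{Bias}|\le6\sqrt{HA}/E$. This is trivial for $E=1$, so let $E\ge2$ and condition on $t$. By symmetry, it suffices to bound $|\mathbb E\,\phi(h^1,s_t)|$.

Let $\pi^-$ be the uniform mixture of $h^2,\dots,h^E$. Along a trajectory of $\pi$, set
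$$x_i=\frac{\pi^-(a_i\mid s_i)}{\pi(a_i\mid s_i)}-1\ge-1,\qquad Z=\prod_{i<t}(1+x_i).$$
Weighting by $Z$ turns the trajectory into one of $\pi^-$, which is independent of $h^1$. Thus $\mathbb E[Z\phi(h^1,s_t)]=0$, and so $|\mathbb E\,\phi(h^1,s_t)|\le\mathbb E|Z-1|$.

We have $\pi^-(a\mid s)-\pi(a\mid s)=\big(\pi(a\mid s)-I(a=h^1(s))\big)/(E-1)$. Given the members and the trajectory up to $s_i$, the variable $x_i$ therefore has mean zero and second moment
$$\frac1{(E-1)^2}\Big(\frac1{\pi(h^1(s_i)\mid s_i)}-1\Big).$$
The average $\frac1E\sum_e1/\pi(h^e(s_i)\mid s_i)$ equals the number of distinct actions proposed at $s_i$. Symmetry among the members then gives $\mathbb Ex_i^2\le A/(E-1)^2$.

Let $\psi(z)=(z-1)^2/(z+1)=z-3+4/(z+1)$. For $z\ge0$ and $x\ge-1$,
$$\psi(z+zx)-\psi(z)-\psi'(z)zx=\frac{4z^2x^2}{(z+1)^2(z+zx+1)}\le4x^2.$$
Applying this to each factor of $Z$ gives $\mathbb E\psi(Z)\le4HA/(E-1)^2$. By Cauchy–Schwarz and $\mathbb EZ=1$,
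$$\mathbb E|Z-1|\le\sqrt{2\,\mathbb E\psi(Z)}\le\frac{\sqrt{8HA}}{E-1}\le\frac{6\sqrt{HA}}E.$$
Together, the three stages give $|\mathrm{Bias}|\le6\Gamma$. ∎

### A.2 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* For each $h\in\mathcal B$, write $F_n(\pi_n)-F_n(h)$ as
$$\big[F_n(\pi_n)-F_n(\pi_{u_n})\big]+\big[F_n(\pi_{u_n})-F_n(h)-\langle g_n,u_n\rangle+g_n[h]\big]+\big[\langle g_n,u_n\rangle-g_n[h]\big].$$
The first bracket lies in $[-1,1]$. By Lemma 2, its mean given the past is at most $6\Gamma$. By Azuma–Hoeffding, its sum over $n$ is at most $6N\Gamma+\sqrt{2N\ln(2/\delta)}$, except with probability $\delta/2$.

The second brackets sum to $NK$ martingale differences, each with conditional range of length at most $2/K$. Except with probability $\delta/2$, this sum is at most $\sqrt{2N\ln(2B/\delta)/K}$ for all $h$ simultaneously. The third brackets sum to at most $\widehat{\mathrm{Reg}}(N)$. ∎

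*Proof of Corollary 4.* We use the following bound of Li and Zhang (2024, Appendix B.2, stages 2 and 3), which places no condition on $E$. If $\lambda\ge\max\{2AK^2,8AK\ln(KN)\}/\sigma$, then with probability at least $1-\delta$, MFTPL-P satisfies
$$\widehat{\mathrm{Reg}}(N)=\tilde O\Big(\frac{\sqrt{\lambda\ln B}}K+N\sqrt{\frac{A(K^2+\ln B)}{\lambda\sigma}}+\frac{\lambda\sigma}{AN}+\sqrt{N\ln(2/\delta)}\Big).$$
Take $K=\lceil\sqrt{\ln B}\rceil$ and $\lambda=NK\sqrt{A/\sigma}$. For a sufficiently large $N=\tilde O(K\sqrt{A/\sigma}/\alpha^2)$, the condition on $\lambda$ holds. The terms of Theorem 3 other than $6N\Gamma$ then total $\tilde O(\sqrt{NK}(A/\sigma)^{1/4})\le\alpha N/2$. Finally, $E=\lceil E^*(\alpha/12)\rceil$ gives $6\Gamma\le\alpha/2$. ∎

## B Proofs for Section 5

### B.1 The Common Construction

Let $\mathcal B=\{h_1,\dots,h_B\}$ with $B=CE^3$, where $C$ is a sufficiently large absolute integer. Put
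$$m_0=\min\{E,\lfloor\log_3(1/\sigma)\rfloor\}\ge\min\{E,L/3\}.$$
Each construction chooses positive integers $m\le m_0$ and $R$.

**States.** A state consists of the step $t$ and four further components.

- *Types* $\theta$. Each $h_i$ has a bucket $j_i\in[m]$ and a sign $y_i\in\{\pm1\}$. These are drawn at the start of the episode and then stay fixed.
- *Counters* $\Phi_t\in[R]^m$. The initial value $\Phi_1$ is uniform and independent of $\theta$.
- *Flags* $\omega_t\in\{-1,0,1\}^m$.
- A *question*, which specifies the action of each $h_i$ and of the expert. It is drawn afresh from a law that depends only on $(t,\theta,\Phi_t,\omega_t)$.

**Transitions.** After the agent acts, the MDP generates an increment $v_t\in\{-1,0,1\}^m$ and adds it to $\Phi_t$ modulo $R$. A counter *wraps* upward when it receives $+1$ at position $R$. It wraps downward when it receives $-1$ at position $1$. Flags change only at wraps.

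**Costs.** The cost is $I(a\ne\pi^{\exp}(s))$. Hence the instance is $1$-recoverable and $J(\pi)=HF_\pi(\pi)$.

**Questions.** There are two kinds.

- In a *probe*, the expert's action is uniform on $\mathcal A$ and independent of everything else. Every mixture, vote and schedule therefore has expected loss $1-1/A$.
- In a *test with vector $z\in\{\pm1\}^m$*, we name two of the actions $\pm1$ and draw a fair sign $\zeta$. Policy $h_i$ proposes $\zeta y_iz_{j_i}$, the expert plays $-\zeta$, and $v_t=0$.

The loss of $\pi_w$ on a test is
$$\tfrac12+\tfrac12\langle b(w),z\rangle,\qquad b_j(w)=\sum_iw_iy_iI(j_i=j).\tag{1}$$

Since a minimum is at most an average,
$$\mathrm{Reg}(N)\ge\sum_n\big(F_{\pi_n}(\pi_n)-F_{\pi_n}(\bar\pi)\big).\tag{2}$$
So it suffices to bound $F_\pi(\pi)-F_\pi(\bar\pi)$ from below for each fixed ensemble $\pi$. All expectations below are over one episode.

**Lemma 8** (Coverage). *Suppose that under every $\pi\in\Pi_{\mathcal B}$, the sequence $(v_t)$ is independent of $\Phi_1$ given $\theta$. Then Assumption 1 holds.*

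*Proof.* Given $\theta$, the vector $\Phi_t$ is an independent shift of $\Phi_1$, so it is uniform. Each value of $(\Phi_t,\omega_t)$ therefore has conditional probability at most $R^{-m}$. Let $d_0$ draw the step, counters and flags uniformly, $\theta$ from its initial law, and the question from its conditional law. Then $d_\pi\le3^md_0\le d_0/\sigma$. ∎

**Lemma 9** (Imbalance). *Suppose the types are independent and uniform. If $w$ is supported on at most $E$ policies, then $\mathbb E|b_j(w)|\ge1/(2\sqrt{mE})$ for each $j$. If $w$ is uniform on $\mathcal B$, then $\mathbb E\|b(w)\|_1\le\Gamma/\sqrt C$.*

*Proof.* Enlarge the support to exactly $E$ indices, and let $Y$ be the sum of $y_iI(j_i=j)$ over them. Cyclic shifts of the weights on these indices preserve $\mathbb E|b_j(w)|$. Averaging the shifts and using the triangle inequality gives $\mathbb E|b_j(w)|\ge\mathbb E|Y|/E$.

We have $\mathbb EY^2=E/m\ge1$ and $\mathbb EY^4\le E/m+3(E/m)^2\le4(E/m)^2$. Hölder's inequality gives
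$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\tfrac12\sqrt{E/m}.$$
For uniform $w$, we have $\mathbb Eb_j(w)^2=1/(mB)$. Hence $\mathbb E\|b(w)\|_1\le\sqrt{m/B}\le1/(E\sqrt C)\le\Gamma/\sqrt C$. ∎

**First-wrap flags.** In Sections B.2 and B.3, each flag starts at $0$ and permanently records the direction of its counter's first wrap. A counter is *live* while its flag is $0$. Its *reading* is
$$q_{t,j}=\begin{cases}2\Phi_{t,j}/(R+1)-1&\text{if it is live},\\ \omega_{t,j}&\text{otherwise.}\end{cases}$$
The readings lie in $[-1,1]$. The initial readings are independent with mean zero. With $\eta=2/(R+1)\ge1/R$,
$$q_{t+1,j}=q_{t,j}+\eta\,v_{t,j}\,I(j\text{ is live at }t).\tag{3}$$
A first wrap requires a net displacement of absolute value at least $D_j=\min\{\Phi_{1,j},R+1-\Phi_{1,j}\}$, and
$$\Pr[D_j<x]\le2x/R\quad\text{for all }x>0.\tag{4}$$

### B.2 Proof of Theorem 5

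Use independent uniform types, and set
$$T=\lfloor H/2\rfloor,\qquad k=\min\{\lfloor A/2\rfloor,T,m_0\},\qquad m=k\lfloor m_0/k\rfloor,\qquad R=\big\lceil\sqrt{T/k}\,\big\rceil.$$
Split the buckets into $k$ equal groups, and let $\mathrm{gr}(j)$ be the group of bucket $j$. Identify $2k$ of the actions with $[k]\times\{\pm1\}$.

The first $T$ steps are probes. A probe draws $\xi$ uniformly from $\{\pm1\}^m$, and $h_i$ proposes $(\mathrm{gr}(j_i),y_i\xi_{j_i})$. If the agent plays $(c,r)\in[k]\times\{\pm1\}$, then $v_{t,j}=r\xi_jI(\mathrm{gr}(j)=c)$. Any other action gives $v_t=0$. The remaining steps are tests, where $z$ has independent coordinates with mean $q_{T+1}$.

Under any $\pi_w$ and given $\theta$, the increments $v_1,\dots,v_T$ are i.i.d. and independent of $\Phi_1$. So Lemma 8 applies. Writing $b=b(w)$, their conditional moments are
$$\mathbb E[v_{t,j}\mid\theta]=b_j,\qquad\mathbb E[v_{t,j}^2\mid\theta]=W_j:=\sum_iw_iI(\mathrm{gr}(j_i)=\mathrm{gr}(j)).$$

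**One counter.** Fix an $E$-mixture $\pi=\pi_w$ and a bucket $j$, and condition on $\theta$. Let $\tau\le T$ be the number of probes at which counter $j$ is live, and let $\bar\tau=\mathbb E[\tau\mid\theta]$. By optional stopping, $M=\sum_{t\le\tau}(v_{t,j}-b_j)$ has mean zero and second moment at most $W_j\bar\tau$.

By (4), $D_j\ge R/4$ with probability at least $1/2$. On that event, either $\tau=T$, or $|M|\ge R/8$, or $|b_j|\tau\ge R/8$. Markov's inequality gives
$$\frac12\le\bar\tau\Big(\frac1T+\frac{64W_j}{R^2}+\frac{8|b_j|}R\Big).$$
By (3),
$$\mathbb E[b_jq_{T+1,j}\mid\theta]=\eta b_j^2\bar\tau\ge\frac{b_j^2}{2R/T+128W_j/R+16|b_j|}.$$

**Averaging over types.** We have $\mathbb EW_j=1/k$ and $\sqrt{T/k}\le R\le2\sqrt{T/k}$. By Cauchy–Schwarz,
$$\mathbb E[b_jq_{T+1,j}]\ge\frac{(\mathbb E|b_j|)^2}{132/\sqrt{Tk}+16\,\mathbb E|b_j|}.$$
The right side increases with $\mathbb E|b_j|$. Applying Lemma 9 and summing over $j$,
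$$\mathbb E\langle b,q_{T+1}\rangle\ge\frac1{4E}\cdot\frac1{132/\sqrt{Tk}+8/\sqrt{mE}}\ge\frac{\min\{\sqrt{Tk},\sqrt{mE}\}}{560E}.$$
Since $m\ge m_0/2$, we have $mE\ge\min\{E^2,LE\}/6$. If $k=E$, then $Tk\ge E^2$. Otherwise $Tk\ge H\min\{H,A,L\}/9$. In either case, $\mathbb E\langle b,q_{T+1}\rangle\ge\Gamma/1680$.

**Conclusion.** Let $\ell_0=\frac TH(1-\frac1A)+\frac{H-T}{2H}$. At least half of the steps are tests, so (1) gives
$$F_\pi(\pi)\ge\ell_0+\Gamma/6720.$$
By (1) and Lemma 9, $F_{\pi'}(\bar\pi)\le\ell_0+\Gamma/\sqrt C$ for every policy $\pi'$. For large $C$, taking $\pi'=\pi$ and using (2) proves the regret bound. Taking $\pi'=\bar\pi$ proves the cost bound. ∎

### B.3 Proof of Theorem 6

Set
$$m=m_0,\qquad T=\min\{\lfloor H/2\rfloor,mE\},\qquad R=\lceil110\sqrt T\rceil,\qquad\gamma=\frac1{10\sqrt{mE}}.$$
At the start of the episode, draw $\beta$ uniformly from $\{\pm\gamma\}^m$ and include it in $\theta$. Note that $\|\beta\|_1=m\gamma\le1/10$. Given $\beta$, draw the types independently with
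$$\Pr[j_i=j,\ y_i=y]=\frac{1+m\beta_jy}{2m}.$$

The first $T$ steps are probes, each generated as follows.

1. Draw $\xi$ uniformly from $\{\pm1\}^m$, and draw a fair sign $\zeta$.
2. Draw $z\in\{\pm1\}^m$ with independent coordinates and mean $(q_t+\xi)/2$. Policy $h_i$ proposes $\zeta y_iz_{j_i}$.
3. Observe the agent's action $a$, reading any action other than $\pm1$ as $0$.
4. Draw $r\in\{\pm1\}$ with mean $(\zeta a-\langle\beta,z\rangle)/2$, and set $v_t=r\xi$.

The remaining steps are tests, where $z$ has independent coordinates with mean $q_{T+1}/2$. The increment is a one-point gradient estimate (Flaxman et al., 2005). The monotonicity in Stage 2 parallels that of reward–inaction automata (Narendra and Thathachar, 1989).

**Stage 1: the law of an increment.** Fix a vote $\pi$ of any size, and condition on $\theta$. Let $\bar f(z)=\mathbb E[\zeta a\mid z,\theta]$. This function is the same in probes and tests, because the proposals have the same form. It is odd, takes values in $[-1,1]$, and depends on $\theta$ only through the members' types. Extend it multilinearly to $[-1,1]^m$, and define
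$$G(q)=\bar f(q/2)-\langle\beta,q/2\rangle,\qquad q\in[-2,2]^m.$$
Then $G$ is multilinear, $G(0)=0$, and $|G|\le1.1$.

Given the past and $\xi$, the mean of $r$ is $G(q_t+\xi)/2$. For $V\subseteq[m]$, write $x^V=\prod_{j\in V}x_j$, and let $\partial_V$ be the corresponding mixed partial derivative. For $x\in\{\pm1\}^m$,
$$\begin{aligned}\Pr[v_t=x\mid\text{past}]&=2^{-m}\Big(1+\frac{G(q_t+x)-G(q_t-x)}4\Big)\\&=2^{-m}\Big(1+\frac12\sum_{|V|\text{ odd}}\partial_VG(q_t)\,x^V\Big).\end{aligned}\tag{5}$$
For a mixed policy $\pi_w$, the function $\bar f(z)=\langle b(w),z\rangle$ is linear. Then (5) depends only on $\theta$, so Lemma 8 applies. From now on, let $\pi$ be an $E$-vote.

**Stage 2: the bias increases.** By (5), the conditional mean of $v_t^V$ is $\frac12\partial_VG(q_t)$ when $|V|$ is odd. It is zero when $|V|$ is even and positive. Let $\mathcal J_t$ be the set of live counters. By (3) and the exact Taylor expansion of $G$,
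$$\mathbb E[G(q_{t+1})-G(q_t)\mid\text{past}]=\frac12\sum_{\substack{V\subseteq\mathcal J_t\\|V|\text{ odd}}}\eta^{|V|}\big(\partial_VG(q_t)\big)^2.$$
Define $p_{t,j}=\partial_jG(q_t)I(j\in\mathcal J_t)$ and $\mathcal E_j=\sum_{t\le T}\mathbb Ep_{t,j}^2$. The initial readings are independent with mean zero, so $\mathbb EG(q_1)=0$. Keeping only the singletons $V$ gives
$$\mathbb EG(q_{T+1})\ge\frac1{2R}\sum_j\mathcal E_j.\tag{6}$$

**Stage 3: the gradient stays large.** We claim that for every $j$ and $t\le T$,
$$\Pr\big[|\partial_jG(q_t)|\ge\gamma/2\big]\ge2/5.\tag{7}$$
Fix the coordinates of $\beta$ other than $j$. Let $\mathcal V$ consist of the members' types, $\Phi_1$, and $v_1,\dots,v_T$. We compare the laws of $\mathcal V$ under $\beta_j=\gamma$ and $\beta_j=-\gamma$.

- For one member's type, two probabilities change, each by $\gamma$. Each is at least $0.9/(2m)$. The $\chi^2$ divergence is therefore at most $5m\gamma^2$.
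- For one increment, given the earlier parts of $\mathcal V$, each probability in (5) changes by $2^{-m}\gamma/2$. Each is at least $2^{-m}/4$. The $\chi^2$ divergence is therefore at most $\gamma^2$.

By $\mathrm{KL}\le\chi^2$ and the chain rule, the total KL divergence is at most $(5mE+T)\gamma^2\le0.06$. By Pinsker's inequality, the total variation distance is below $1/5$. So any guess of the sign of $\beta_j$ from $\mathcal V$ fails with probability at least $2/5$.

Now $2\,\partial_jG(q_t)=(\partial_j\bar f)(q_t/2)-\beta_j$, and the first term on the right is a function of $\mathcal V$. Whenever $|\partial_jG(q_t)|<\gamma/2$, that term has the same sign as $\beta_j$. This proves (7).

**Stage 4: accounting for wraps.** We show that $\mathcal E_j\ge T\gamma^2/20$. Since $T\gamma^2\le1/100$, we may assume $\mathcal E_j\le1$.

Let $Y=\sum_{t\le T}v_{t,j}I(j\in\mathcal J_t)$. It equals $\frac12\sum_tp_{t,j}$ plus a martingale whose second moment is at most $T$. Hence $\mathbb EY^2\le2T+T\mathcal E_j/2\le3T$. A wrap requires $|Y|\ge D_j$. By (4) with $x=R/20$, counter $j$ wraps with probability at most
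$$\frac1{10}+\frac{400\cdot3T}{R^2}\le\frac15.$$
Together with (7), this gives $\mathbb Ep_{t,j}^2\ge(\gamma^2/4)(2/5-1/5)=\gamma^2/20$ for every $t\le T$, as required.

Substituting into (6),
$$\mathbb EG(q_{T+1})\ge\frac{mT\gamma^2}{40R}=\frac T{4000RE}=\Omega\Big(\frac{\sqrt T}E\Big).$$

**Conclusion.** On a test, $\pi$ has expected loss at least $\frac12+\frac12\mathbb E\bar f(z)$. If $h_i$ is not a member of $\pi$, its type is independent of $z$ given $\beta$. Hence $\mathbb E[y_iz_{j_i}]=\mathbb E\langle\beta,z\rangle$. There are at most $E$ members, so the expected test loss of $\bar\pi$ is at most $\frac12+\frac12\mathbb E\langle\beta,z\rangle+E/B$.

By multilinearity, $\mathbb E[\bar f(z)-\langle\beta,z\rangle]=\mathbb EG(q_{T+1})$. Probes contribute equally to both policies, so for large $C$,
$$F_\pi(\pi)-F_\pi(\bar\pi)\ge\frac{H-T}H\Big(\frac12\mathbb EG(q_{T+1})-\frac EB\Big)=\Omega\Big(\frac{\sqrt T}E\Big).$$
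Finally, $\sqrt T/E=\Omega(\min\{1,\sqrt{L/E},\sqrt H/E\})$. Inequality (2) completes the proof. ∎

### B.4 Proof of Theorem 7

Set
$$k=\min\{\lfloor A/2\rfloor,m_0\},\qquad m=k\min\Big\{\Big\lfloor\frac{m_0}k\Big\rfloor,\Big\lfloor\frac H{576E}\Big\rfloor\Big\},\qquad R=\big\lceil\sqrt{H/k}\,\big\rceil.$$
Use the types, groups and probes of Section B.2, with three changes:

- A fresh fair coin decides whether each step is a probe or a test.
- Each flag starts at $-1$ and records the direction of its counter's *most recent* wrap.
- A test at step $t$ uses $z=\omega_t$.

Consider any schedule $\pi$ with weights $w_1,\dots,w_H$, and define $v_H$ by the same rule as the other increments. Given $\theta$, the increments are independent of each other and of $\Phi_1$, so Lemma 8 applies. Moreover,
$$\mathbb E[v_t\mid\theta]=b(w_t)/2,\qquad\mathbb Ev_{t,j}^2=1/(2k).$$

**The flags implement projected gradient ascent.** Fix a counter and drop its index. Define $\kappa_1=0$, and let $\kappa_{t+1}$ be $\kappa_t+v_t$ clipped to $[0,R]$. We claim that
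$$\omega_t=+1\iff\Phi_t\le\kappa_t.$$
This holds at $t=1$. An upward wrap gives $\Phi_{t+1}=1\le\kappa_{t+1}$. A downward wrap gives $\Phi_{t+1}=R>\kappa_{t+1}$. Without a wrap, both sides shift by $v_t$, and clipping does not affect the comparison with $\Phi_{t+1}\in[R]$. The claim follows by induction.

Given $\theta$ and the increments, $\Phi_t$ is uniform. So $\omega_t$ has conditional mean $x_t=2\kappa_t/R-1$. The value $x_{t+1}$ is the projection of $x_t+2v_t/R$ onto $[-1,1]$. As in Zinkevich (2003), for $x^*\in\{\pm1\}$,
$$(x_{t+1}-x^*)^2\le(x_t-x^*)^2+\frac4Rv_t(x_t-x^*)+\frac4{R^2}v_t^2.$$
Summing over $t$ and choosing the better $x^*$ gives
$$\sum_tv_tx_t\ge\Big|\sum_tv_t\Big|-R-\frac1R\sum_tv_t^2.\tag{8}$$

**Conclusion.** Let $\pi$ be an $E$-schedule. Its average weight vector $\tilde w=\frac1H\sum_tw_t$ is supported on at most $E$ policies. By Jensen's inequality and Lemma 9,
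$$\mathbb E\Big|\sum_tv_{t,j}\Big|\ge\frac H2\,\mathbb E|b_j(\tilde w)|\ge\frac H{4\sqrt{mE}}.$$
Since $k\le H$ and $m\le kH/(576E)$, the two subtracted terms in (8) have total expectation at most $3\sqrt{H/k}\le H/(8\sqrt{mE})$.

Let $\ell_0=\frac12(1-\frac1A)+\frac14$. By (1) and (8),
$$F_\pi(\pi)-\ell_0=\frac1{4H}\sum_t\mathbb E\langle b(w_t),\omega_t\rangle=\frac1{2H}\sum_{t,j}\mathbb E[v_{t,j}x_{t,j}]\ge\frac1{16}\sqrt{\frac mE}.$$
If $k=m_0$, then $m=m_0$. Otherwise $k\ge A/3$, and $m=\Omega(\min\{m_0,HA/E\})$. In both cases $\sqrt{m/E}=\Omega(\Gamma)$.

As in Section B.2, Lemma 9 gives $F_{\pi'}(\bar\pi)\le\ell_0+\Gamma/\sqrt C$ for every policy $\pi'$. Taking $\pi'=\pi$ proves the regret bound, and taking $\pi'=\bar\pi$ proves the cost bound. ∎
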